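\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwGlobal}{Parameters}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\HH{\mathcal{H}}
\newcommand\I{\mathbb{I}}
\newcommand\Q{\mathcal{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\X{\mathcal{X}}
\newcommand\soa{\mathtt{SOA}}
\newcommand\sel{\mathsf{Select}}
\newcommand\coin{\mathsf{Coin}}
\newcommand\err{\mathrm{err}}
\newcommand\dis{\mathrm{dis}}
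\newcommand\dist{\mathrm{dist}}
\newcommand\hel{\mathrm{Hel}}
\newcommand\tv{\mathrm{TV}}
\newcommand\ld{\mathrm{Ldim}}

\title{Replicable Learning of Many Concepts from One Sample:\\ The Direct-Sum Exponent Is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the direct-sum problem for replicable PAC learning. Each example carries the labels of $k$ unknown concepts from a class $\HH$, and the learner must return $k$ hypotheses of error at most $\alpha$. When it is rerun on a fresh sample with the same random seed, the whole list must come out the same with probability $1-\rho$. Known results place the sample complexity between roughly $k^{1/3}$ and $k$, already for threshold functions. We show that the right exponent is $2/3$. Every class with Littlestone dimension $d$ and dual Littlestone dimension $d^\star$ has a proper replicable learner that uses $\tilde{O}\big(\mathrm{poly}(d)\cdot\min\{k,(k^2d^\star/\alpha)^{1/3}\}/(\alpha\rho^2)\big)$ examples. We complement this with a lower bound for decision stumps, valid also for improper learners, that matches the dependence on $k$, $d^\star$, $\alpha$ and $\rho$ simultaneously up to polylogarithmic factors.
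\end{abstract}

\section{Introduction}

Conclusions drawn by machine learning are trusted largely because others can reproduce them. Yet two teams that run the same algorithm on independently collected data will usually obtain different models. It is then hard to tell ordinary sampling noise from a flaw in one of the experiments.

Replicability~\citep{ILPS22,GKM21} removes this ambiguity. An algorithm is replicable if two runs that share their random seed, but receive independent samples, return exactly the same output with high probability. For a single binary concept, it is known when this can be achieved: over a countable domain, a class is replicably PAC learnable if and only if its Littlestone dimension is finite~\citep{ABLMM22,GKM21,BGH23,KKMV23}.

A dataset, however, is seldom used to fit only one model. The same patient records may be used to predict many diagnoses, and the same images to recognize many objects. Suppose that each example is labeled by $k$ concepts from a class $\HH$. Without further constraints the additional labels cost nothing, because one uniform convergence event covers all possible targets. \citet{BNS19} asked how the cost grows with $k$ under differential privacy, and called this the \emph{direct-sum problem}. The question is just as basic for replicability, since a study that reports $k$ models has been reproduced only if all of them have.

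Existing techniques leave a polynomial gap. From above, solving the $k$ tasks separately and composing the guarantees takes about $k$ times as many examples as one task~\citep{BGH23}. Linear growth is unavoidable for replicably testing $k$ coins~\citep{BGH23,HIKLY24}, and hence for agnostic learning. From below, \citet{BNS19} showed that privately learning $k$ thresholds takes $\tilde\Omega(k^{1/3})$ examples. This bound passes to replicable learners, because they can be made private with logarithmic overhead~\citep{GKM21,BGH23}. To our knowledge, neither bound has been improved for replicable learning in the realizable setting. Can $k$ concepts be learned replicably from $o(k)$ examples, and if so, what is the exponent?

\subsection{Our Contributions}

We first give a learner whose sample complexity grows as $k^{2/3}$. It applies to every class of finite Littlestone dimension. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $k$, the dimensions, $1/\alpha$, $1/\beta$ and $1/\rho$.

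\begin{theorem}
\label{thm:upper}
Let $\HH$ have Littlestone dimension at most $d$ and dual Littlestone dimension at most $d^\star$, where $d,d^\star\ge1$. For all $k\ge1$ and $\alpha,\beta,\rho\in(0,1)$, there is a proper $\rho$-replicable $(\alpha,\beta)$-accurate $k$-learner for $\HH$ with sample complexity
\[
\tilde O\left(\frac{d^{13}}{\alpha\rho^2}\cdot\min\left\{k,\ \left(\frac{k^2d^\star}{\alpha}\right)^{1/3}\right\}\right).
\]
\end{theorem}

Over a finite domain $\X$ one may take $d=\lceil\log_2|\HH|\rceil$ and $d^\star=\lceil\log_2|\X|\rceil$. The learner is not computationally efficient, and we have not optimized the power of $d$.

We then show that none of the other exponents can be improved. The class of \emph{decision stumps} on $\{0,\dots,k\}^D$ consists of the functions $x\mapsto\I[x_i\le\theta]$ with $i\in[D]$ and $\theta\in\{0,\dots,k\}$.

\begin{theorem}
\label{thm:lower}
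There is a constant $N_0$ such that the following holds for all $k\ge N_0$, $D\ge1$, $\alpha\le1/32$ and $\beta,\rho\le1/10$. Every $\rho$-replicable $(\alpha,\beta)$-accurate $k$-learner for decision stumps on $\{0,\dots,k\}^D$, proper or not, has sample complexity
\[
\Omega\left(\frac{1}{\alpha\rho^2\log^{2/3}k}\cdot\min\left\{k,\ \left(\frac{k^2D}{\alpha}\right)^{1/3}\right\}\right).
\]
This remains true if replicability is required only on realizable distributions.
\end{theorem}

These stumps have Littlestone dimension at most $\log_2(D(k+1))$ and dual Littlestone dimension at most $D\log_2(k+1)$. The two theorems therefore match up to polylogarithmic factors. The case $D=1$ reads as follows.

\begin{corollary}
For parameters as in Theorem~\ref{thm:lower} with $k\ge1/\alpha$, the sample complexity of replicably learning $k$ thresholds on $\{0,\dots,k\}$ is $\tilde\Theta\big(k^{2/3}/(\alpha^{4/3}\rho^2)\big)$.
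\end{corollary}

Since the lower bound allows improper learners, it also holds for every class that contains the stumps, such as halfspaces or axis-aligned boxes on the grid. It relies on the distribution of the points being unknown. If that distribution is given to the learner, the dependence on $k$ drops to $\sqrt k$ (Corollary~\ref{cor:known}).

\subsection{Related Work}

\citet{BGH23} and \citet{KKMV23} related replicability to differential privacy and to statistical indistinguishability. We follow their general method: design a randomized algorithm whose output distribution hardly depends on the sample, and then apply correlated sampling. \citet{LMPS26} studied the sample complexity of a single realizable task. \citet{HIKLY24} connected replicable estimation in high dimensions to the surface area of tilings. One step of our lower bound (Lemma~\ref{lem:few}) is an argument of this kind, carried out through the integration by parts that underlies fingerprinting lemmas~\citep{BSU17}. Hiding the order of the thresholds behind a random permutation goes back to \citet{BS98}, whose codes \citet{BNS19} used for their $k^{1/3}$ bound. What we add is a prior that perturbs the distribution at every scale, and an argument that follows the learner's output across the scales.

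Our learner uses two tools from private learning of Littlestone classes. The first is \emph{realizable sanitization}, introduced by \citet{LWY25} on top of the generator--discriminator game of \citet{BLM20}. Their generator runs an online learner over threshold votes of a few domain points, so that telling sets of mass $w$ from much lighter ones takes only about $1/w$ rounds. We use this generator with a different discriminator. The second is the \emph{irreducibility} technique of \citet{GGKM21a}, together with the decomposition trees of \citet{Lyu25}. Our selection rule (Lemma~\ref{lem:select}) adapts these to obtain a bound in Hellinger distance. For a single private task, \citet{MY26} recently obtained a nearly linear dependence on $d$.

\section{Preliminaries}

This section fixes the learning model and recalls the tools used in the main text. To avoid measurability issues, the domain $\X$ and the class $\HH\subseteq\{0,1\}^\X$ are assumed countable.

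\subsection{Learning Many Concepts}

A dataset is a sequence $S=((x_1,y_1),\dots,(x_n,y_n))$ with $x_i\in\X$ and $y_i\in\{0,1\}^k$. For a distribution $P$ over $\X$, write $P(f)=\E_{x\sim P}[f(x)]$ and $\dis_P(h,h')=P(h\oplus h')$, where $h\oplus h'$ is the indicator of $h(x)\ne h'(x)$. Let $\hat P_S$ be the empirical distribution of $x_1,\dots,x_n$, and let $\dis_S=\dis_{\hat P_S}$. The empirical error of $h$ on task $j$ is $\err_{S,j}(h)=\frac1n\sum_i\I[h(x_i)\ne y_{ij}]$.

\begin{definition}[\citealp{BNS19}]
An algorithm is an \emph{$(\alpha,\beta)$-accurate $k$-learner} for $\HH$ with sample complexity $n$ if the following holds for every distribution $P$ over $\X$ and all $c_1,\dots,c_k\in\HH$. Given $n$ independent examples $(x,(c_1(x),\dots,c_k(x)))$ with $x\sim P$, it outputs $(h_1,\dots,h_k)$ such that $\max_j\dis_P(h_j,c_j)\le\alpha$ with probability at least $1-\beta$. It is \emph{proper} if every $h_j$ lies in $\HH$.
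\end{definition}

\subsection{Littlestone Dimension}

A decision tree queries a point of $\X$ at each internal node and branches on its label, so every hypothesis reaches one leaf. The \emph{Littlestone dimension} $\ld(\HH)$ is the largest depth of a complete tree all of whose leaves are reached by members of $\HH$, with $\ld(\emptyset)=-1$. It bounds the VC dimension from above. The \emph{dual} dimension $\ld^\star(\HH)$ is the Littlestone dimension of the functions $h\mapsto h(x)$, $x\in\X$. The Standard Optimal Algorithm ($\soa$) is a deterministic online learner that errs at most $\ld(\HH)$ times on any sequence consistent with a member of $\HH$~\citep{Lit88}. On an inconsistent sequence we let it output a fixed hypothesis.

\subsection{Replicability}

\begin{definition}[\citealp{ILPS22}]
An algorithm $\A$ with random seed $r$ is \emph{$\rho$-replicable} if, for every distribution over $\X\times\{0,1\}^k$ and two independent samples $S,S'$ from it, $\Pr_{S,S',r}[\A(S;r)\ne\A(S';r)]\le\rho$.
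\end{definition}

\begin{lemma}[Correlated Sampling~\citep{KT02,AS19}]
\label{lem:cs}
On a countable set there is a sampler $\mathsf{CS}(\nu;r)$ that has law $\nu$ for every distribution $\nu$ and satisfies $\Pr_r[\mathsf{CS}(\nu;r)\ne\mathsf{CS}(\nu';r)]\le2\,\tv(\nu,\nu')$ for all $\nu,\nu'$.
\end{lemma}

We control total variation through the Hellinger distance $\hel(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. It satisfies $\tv\le\hel\le\sqrt2$ and does not increase under randomized post-processing.

\begin{fact}
\label{fact:comp}
Suppose that after every common history, the laws of the $t$-th steps of two finite random processes are within Hellinger distance $\eta_t$. Then the laws of the two transcripts are within Hellinger distance $(\sum_t\eta_t^2)^{1/2}$.
\end{fact}

To see this, assume $\eta_t\le\sqrt2$ and sum out the steps from last to first. This gives $1-\hel^2/2=\sum\sqrt{\nu\nu'}\ge\prod_t(1-\eta_t^2/2)\ge1-\sum_t\eta_t^2/2$.

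For $u\in\R$, let $\coin(u)$ be a coin that shows heads with probability $\sin^2(\pi\bar u/2)$, where $\bar u$ is $u$ clipped to $[0,1]$. Heads is possible only if $u>0$, and tails only if $u<1$. Moreover, $\hel(\coin(u),\coin(u'))\le2|u-u'|$.

\section{A Replicable Learner for Many Concepts}
\label{sec:upper}

This section presents the learner of Theorem~\ref{thm:upper}. In the informal discussion we suppress logarithms and powers of $d$.

Consider first the standard method. For each task, draw a hypothesis from a Gibbs distribution concentrated on empirical error $O(\alpha)$, as in the exponential mechanism~\citep{MT07}. Errors of order $\alpha$ fluctuate by $\sqrt{\alpha/n}$ from one sample to another, so each task contributes about $1/(\alpha n)$ to the squared Hellinger distance between two runs. This leads to $n\approx k/(\alpha\rho^2)$. The method is wasteful, because the sample locates each target much more precisely than it measures distances of order $\alpha$. We would like to agree on the distances once and reuse them for all tasks. Two difficulties arise.
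\begin{itemize}
\item Agreeing on all distances up to a small additive error $w$ is expensive. General private sanitizers use about $w^{-2}$ examples, and the conversion to replicability squares this.
\item Even with an agreed metric of resolution $w$, two runs may center their output distributions at hypotheses that are $w$ apart. This costs $(w/\alpha)^2$ per task, which is still too much.
\end{itemize}
We deal with them as follows.

\textbf{A shared neighborhood graph.} We agree only on which pairs of concepts are at distance $O(w)$, with a constant factor of slack. Path lengths in the resulting graph then serve as distances. The generator of \citet{LWY25} finds such a graph in about $d^\star/w$ rounds. If the discriminator scores a set by the \emph{square root} of its empirical mass, each round costs only $1/(wn)$ in squared Hellinger distance. The total is $d^\star/(w^2n)$.

\textbf{Smoothing at two scales.} For each task we form a Gibbs-like distribution at the fine scale $w$. We score a candidate by its average graph distance from this distribution, and select the output at the coarse scale $\alpha$. Between two runs, only a $1/\sqrt{wn}$ fraction of the fine distribution moves, and it moves within the neighborhood of the target. The two savings multiply, and each task costs $(w/\alpha)^2/(wn)$. Balancing $kw/\alpha^2$ against $d^\star/w^2$ gives the exponent $2/3$.

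Since $\HH$ may be infinite, we need a substitute for the Gibbs distribution. The following lemma, proved in Appendix~\ref{app:select}, provides one.

\begin{lemma}
\label{lem:select}
Let $V$ be a nonempty countable class with $\ld(V)\le d$, where $d\ge1$, and let $\xi\in(0,1)$. To every bounded score $s:V\to\R$ one can assign a distribution $\sel_V(s)$ over $V$ with the following properties, for some $K=O(d^2(d+\log(1/\xi)))$.
\begin{enumerate}
\item For all $s,s'$, we have $\hel(\sel_V(s),\sel_V(s'))\le K\|s-s'\|_\infty$.
\item For every distribution $R$ over $\X$, with probability at least $1-\xi$ over $h\sim\sel_V(s)$ there is $g\in V$ with $s(g)\le\inf s+1$ and $\dis_R(h,g)\le\xi$.
\end{enumerate}
\end{lemma}

Fix a scale $w\in(0,1/16]$ and a parameter $\xi\le w$. Let $\F=\{h\oplus h':h,h'\in\HH\}$, which has Littlestone dimension $O(d)$ (Lemma~\ref{lem:closure}). From now on, $K\ge3$ is a bound from Lemma~\ref{lem:select} that is valid for $\HH$ and for all subclasses of $\F$. For $f\in\F$ and $h\in\HH$, define
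\[
\sigma_S(f)=\sqrt{\hat P_S(f)/w},\qquad s_{S,j}(h)=\sqrt{\err_{S,j}(h)/w}.
\]
Two datasets $S,S'$ are \emph{$\Delta$-close} if $\|\sigma_S-\sigma_{S'}\|_\infty\le\Delta$ and $\|s_{S,j}-s_{S',j}\|_\infty\le\Delta$ for all $j$. A graph on $\HH$ is \emph{faithful} for $S$ if for all $h,h'\in\HH$,
\[
\sigma_S(h\oplus h')\le6\ \Longrightarrow\ h\text{ and }h'\text{ are adjacent}\ \Longrightarrow\ \sigma_S(h\oplus h')\le14.
\]

Algorithm~\ref{alg:graph} builds such a graph. It runs the $\soa$ for the class of threshold votes
\[
\Q=\{f\mapsto\I[\sigma_Z(f)\ge10]:Z\in\X^m\}
\]
over the domain $\F$. Here $m=\lceil C(d/w)\ln(d/w)\rceil$ for a large enough constant $C$. We set $T=\ld(\Q)+1$, so that $T=\tilde O(dd^\star/w)$ by Lemma~\ref{lem:closure}.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{$\mathsf{BuildGraph}$}
\label{alg:graph}
\KwGlobal{class $\HH$, scale $w$, selection parameter $\xi$}
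\KwInput{dataset $S$}
\For{$t=1,\dots,T$}{
Let $Q:\F\to\{0,1\}$ be the current hypothesis of the $\soa$ for $\Q$.\;
Let $\F_b=\{f\in\F:Q(f)=b\}$ for $b\in\{0,1\}$.\;
Define $v_0=\sigma_S-10$ on $\F_0$ and $v_1=10-\sigma_S$ on $\F_1$.\;
For each $b\in\{0,1\}$, toss $\coin(\sup v_b-3)$; an empty $\F_b$ gives tails.\;
\If{both coins show tails}{
\Return the graph in which $h,h'$ are adjacent if and only if $Q(h\oplus h')=0$.\;
}
Take the least $b$ whose coin shows heads, and draw $f\sim\sel_{\F_b}(-v_b)$.\;
Give the example $(f,1-b)$ to the $\soa$.\;
}
\Return the empty graph.\;
\end{algorithm}

\begin{lemma}
\label{lem:graph}
On input $S$, Algorithm~\ref{alg:graph} returns a graph that is faithful for $S$ with probability at least $1-T\xi$. Its output laws on two $\Delta$-close datasets are within Hellinger distance $\sqrt{2T}K\Delta$.
\end{lemma}

Algorithm~\ref{alg:main} is the complete random experiment. Write $\nu_S$ for the law of its output. \emph{The learner returns $\mathsf{CS}(\nu_S;r)$}, and this is its only use of the seed. The first line of the algorithm never triggers on realizable data. Its purpose is to keep the learner replicable on all other distributions. We write $\dist_\Gamma$ for the shortest-path distance in $\Gamma$, which may be infinite.

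\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{The distribution $\nu_S$}
\label{alg:main}
\KwGlobal{class $\HH$, radius $L\ge4$, scale $w=\alpha/(1600L)$, selection parameter $\xi\le w$}
\KwInput{dataset $S$ with $k$ labels per example}
Toss $\coin(\max_j\inf_h s_{S,j}(h))$; on heads, \Return a fixed tuple in $\HH^k$.\;
$\Gamma\gets\mathsf{BuildGraph}(S)$.\;
\For{$j=1,\dots,k$ independently}{
Let $\pi_{S,j}$ be the distribution $\sel_\HH(s_{S,j})$.\;
Define $q_{S,j}(g)=\E_{h\sim\pi_{S,j}}\big[\min\{\dist_\Gamma(g,h)/L,\,3\}\big]$ for $g\in\HH$.\;
Draw $h_j\sim\sel_\HH(q_{S,j})$.\;
}
\Return $(h_1,\dots,h_k)$.\;
\end{algorithm}

The next theorem records the trade-off governed by $L$. Appendix~\ref{app:upper} contains its proof, together with those of Lemma~\ref{lem:graph} and Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:upper2}
For every $L\ge4$ and a suitable $\xi$, the learner $\mathsf{CS}(\nu_S;r)$ is proper, $\rho$-replicable and $(\alpha,\beta)$-accurate with sample complexity
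\[
\tilde O\left(\frac{d^{13}}{\alpha\rho^2}\left(\frac{d^\star L^2}{\alpha}+\frac kL\right)\right),
\]
where $\tilde O$ also hides powers of $\log L$.
\end{theorem}

The first term pays for the graph. A learner that knows $P$ can write the graph down directly and can therefore afford a larger radius.

\begin{corollary}
\label{cor:known}
Suppose the learner is given $P$, and must be accurate and replicable only on realizable distributions with this marginal. Then $\tilde O(d^7\sqrt k/(\alpha\rho))$ examples suffice.
\end{corollary}

\section{A Matching Lower Bound}
\label{sec:lower}

We now turn to Theorem~\ref{thm:lower}. We describe a random instance, and then state two lemmas that pull in opposite directions. All proofs are in Appendix~\ref{app:lower}.

The idea is as follows. Place one target threshold at every position of an interval, in a secret order, and plot the position reported by the learner against the true position. Targets inside a window of probability zero look the same to the learner, so the plot cannot rise noticeably across such a window. A window where it does rise is thus a certificate of positive probability. Accuracy forces many certificates at some scale, whereas producing many certificates replicably takes many examples. Because the learner can choose the scale, the instance has to be uncertain at all scales at once.

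\subsection{A Random Instance with Many Scales}

Let $N_0\ge16$ be a power of two such that $8(4N^2\ln N)^{1/3}\le N/2$ for all $N\ge N_0$. Set
\[
W=\frac1{32\alpha}\ge1,\qquad G=\min\{D\lfloor W\rfloor,\lfloor k/N_0\rfloor\},
\]
and let $N\ge N_0$ be the largest power of two not exceeding $k/G$. A \emph{segment} is an interval of $N$ consecutive nonzero values in one coordinate. Since $GN\le k$, we can fix $G$ disjoint segments with at most $W$ in each coordinate. The positions in each segment are numbered $1,\dots,N$ in increasing order.

Put $\lambda=4\ln N$, and let $J$ be the least integer with $2^J\ge4(N^2\lambda)^{1/3}$. Then
\begin{equation}
\label{eq:J}
4(N^2\lambda)^{1/3}\le2^J\le8(N^2\lambda)^{1/3}\le N/2.
\end{equation}
For $0\le\ell\le J$, cut each segment into consecutive blocks of length $2^\ell$. A \emph{window of level $\ell$} is the union of two adjacent such blocks in a segment. Each position lies in at most two windows of each level. Define
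\[
\kappa_\ell=\tfrac1{15}\,2^{-(J-\ell)/10},\qquad\text{so that}\qquad\sum_{\ell=1}^J\kappa_\ell\le1.
\]

\textbf{The distribution.} Each window $B$ of level $\ell\in[J]$ receives an independent parameter $t_B$. With probability $p_\ell=\kappa_\ell/64$ it is uniform on $[0,1]$, and otherwise it equals $1$. For a position $x$, let $g_t(x)=\prod_{B\ni x}t_B$. In coordinate $i$, give weight $W$ to the value $0$, weight $g_t(x)^2/N$ to each position $x$ of a segment, and weight zero to all other values. The total weight lies in $[W,2W]$. Let $P_{t,i}$ be the normalized distribution, and let $P_t=P_{t,1}\times\dots\times P_{t,D}$.

\textbf{The targets.} Assign a fixed set of $N$ tasks to each segment. Match these tasks with the positions of the segment by a uniformly random bijection, independently of everything else. The target of a task is the stump with its threshold at the matched position. Leftover tasks get a fixed target. We call the collection of bijections the \emph{arrangement}.

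\subsection{Counting Steep Windows}

Let $y=(h_1,\dots,h_k)$ be a possible output. For a task $j$ assigned to a segment in coordinate $i$, define its \emph{reported position}
\[
a_j=\Pr[h_j(x)=1],
\]
where $x_i$ is uniform on the segment and the other coordinates are drawn independently from their marginals under $P_t$. For fixed $y$, this number depends neither on the arrangement nor on the parameters of windows in coordinate $i$.

The \emph{profile} of a segment is the sequence $z_1,\dots,z_N$, where $z_\theta$ is the reported position of the task matched with $\theta$. The \emph{slope} of a window is the mean of the profile on its right block minus the mean on its left block. A window of level $\ell$ is \emph{steep} if its slope is at least
\[
\tau_\ell=\sqrt{\lambda/2^\ell}.
\]
A segment is \emph{crowded at level $\ell$} if it has at least $M_\ell=\kappa_\ell/(24\tau_\ell)$ steep windows of that level. The first lemma is deterministic.

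\begin{lemma}
\label{lem:many}
If the profile of a segment satisfies $|z_\theta-\theta/N|\le1/8$ for all $\theta\in[N]$, then the segment is crowded at some level $\ell\in[J]$.
\end{lemma}

Now fix a learner with sample size $n$. Given $t$, the arrangement and the seed $r$, call an output \emph{canonical} if the learner returns it with probability at least $3/4$ over the sample. Let $C_\ell$ be the number of segments that are crowded at level $\ell$ for the canonical output, and let $C_\ell=0$ if there is no such output. The second lemma uses replicability but not accuracy.

\begin{lemma}
\label{lem:few}
If the learner is $\rho$-replicable on realizable distributions, then for every $\ell\in[J]$,
\[
\E[C_\ell]\le\frac{G}{2^\ell N}+O\left(\frac{\rho}{\kappa_\ell}\sqrt{\frac{n\,G\,2^\ell}{N\,W\,M_\ell}}\right),
\]
where the expectation is over $t$, the arrangement and $r$.
\end{lemma}

For an accurate learner, Lemma~\ref{lem:many} implies $\sum_\ell\E[C_\ell]=\Omega(G)$. The main term in Lemma~\ref{lem:few} grows geometrically with $\ell$, so its sum is controlled by level $J$. Comparing the two bounds gives $n=\Omega\big(GW(N/\lambda)^{2/3}/\rho^2\big)$, from which Theorem~\ref{thm:lower} follows.

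\section{Discussion and Future Work}

We have determined the worst-case cost of replicably learning $k$ concepts from one sample, up to polylogarithmic factors and a polynomial in the Littlestone dimension. The cost is linear in $k$ until $k$ reaches about $d^\star/\alpha$, and grows as $k^{2/3}$ afterwards. Three questions remain.

\textbf{The power of $d$.} Most of the factor $d^{13}$ comes from using Lemma~\ref{lem:select} twice in a row. Can the techniques of \citet{MY26} give a selection rule with $K=\tilde O(d)$?

\textbf{Running time.} We apply correlated sampling to all $k$ hypotheses jointly. We do not know a polynomial-time learner with the optimal sample complexity, even for thresholds.

\textbf{Unlabeled data.} Algorithm~\ref{alg:graph} ignores the labels, and Corollary~\ref{cor:known} shows that knowing the marginal reduces the number of labeled examples. It would be interesting to find the exact trade-off between labeled and unlabeled examples.

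\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(2022)]{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 2022.

\bibitem[Angel and Spinka(2019)]{AS19}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

\bibitem[Boneh and Shaw(1998)]{BS98}
D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data. \emph{IEEE Transactions on Information Theory}, 1998.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.

\bibitem[Bousquet et~al.(2020)]{BLM20}
O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: Sequential and private. In \emph{NeurIPS}, 2020.

\bibitem[Bun et~al.(2017)]{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

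\bibitem[Bun et~al.(2019)]{BNS19}
M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. \emph{Journal of Machine Learning Research}, 2019.

\bibitem[Bun et~al.(2023)]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[Ghazi et~al.(2021a)]{GGKM21a}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[Ghazi et~al.(2021b)]{GGKM21b}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. In \emph{ALT}, 2021.

\bibitem[Ghazi et~al.(2021c)]{GKM21}
B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

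\bibitem[Hanneke et~al.(2021)]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 1987.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

\bibitem[Hopkins et~al.(2024)]{HIKLY24}
M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. In \emph{FOCS}, 2024.

\bibitem[Impagliazzo et~al.(2022)]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Kalavasis et~al.(2023)]{KKMV23}
A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. In \emph{ICML}, 2023.

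\bibitem[Kleinberg and Tardos(2002)]{KT02}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM}, 2002.

\bibitem[Larsen et~al.(2026)]{LMPS26}
K.~G.~Larsen, M.~E.~Mathiasen, C.~Pabbaraju, and C.~Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.

\bibitem[Li et~al.(2025)]{LWY25}
B.~Li, W.~Wang, and P.~Ye. Private online learning against an adaptive adversary: Realizable and agnostic settings. arXiv preprint, 2025.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.

\bibitem[Lyu(2025)]{Lyu25}
X.~Lyu. Private learning of Littlestone classes, revisited. arXiv preprint, 2025.

\bibitem[McSherry and Talwar(2007)]{MT07}
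F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Moran and Yan(2026)]{MY26}
S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Additional Preliminaries}

\subsection{Uniform Convergence and Concentration}

By Sauer's lemma, a class of VC dimension at most $d$ induces at most $(n+1)^d$ patterns on $n$ points. Hence $\F$ induces at most $(n+1)^{2d}$. The following is the relative deviation bound of Vapnik and Chervonenkis.

\begin{lemma}[{\citealp[Theorem 5.1]{BBL05}}]
\label{lem:relative}
Suppose a countable family of $\{0,1\}$-valued functions induces at most $\Pi$ patterns on any $2n$ points. Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$, and let $\gamma=2\sqrt{\ln(8\Pi/\delta)/n}$. With probability at least $1-\delta$, every $f$ in the family satisfies
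\[
|P(f)-\hat P(f)|\le\gamma\sqrt{\max\{P(f),\hat P(f)\}},\qquad\text{and hence}\qquad\Big|\sqrt{P(f)}-\sqrt{\hat P(f)}\Big|\le\gamma.
\]
\end{lemma}

\begin{lemma}[\citealp{HW87}]
\label{lem:net}
For a family of VC dimension at most $d$, a distribution $R$ and $\zeta\in(0,1/2)$, there is a set of $O((d/\zeta)\log(1/\zeta))$ points on which no member $f$ with $R(f)>\zeta$ vanishes identically.
\end{lemma}

\begin{lemma}[\citealp{Hoe63}]
\label{lem:hoeffding}
Draw $m$ values without replacement from a finite population in $[0,1]$. The sample mean exceeds the population mean by at least $u>0$ with probability at most $\exp(-2mu^2)$.
\end{lemma}

\subsection{Properties of Littlestone Classes}

\begin{lemma}[\citealp{GGKM21b}; dual version in \citealp{LWY25}]
\label{lem:closure}
Fix a Boolean function of $m\ge2$ variables. Let $V'$ be the class obtained by applying it pointwise to all $m$-tuples from a class $V$. Then $\ld(V')=O(m\log m\cdot\ld(V))$ and $\ld^\star(V')=O(m\log m\cdot\ld^\star(V))$.
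\end{lemma}

In particular, $\ld(\F)=O(d)$ and $\ld^\star(\F)=O(d^\star)$. The members of $\Q$ are obtained by applying one Boolean function to $m$ members of the dual class of $\F$. Thus $\ld(\Q)=O(d^\star m\log m)$.

\begin{lemma}[Minimax Theorem~\citep{HLM21}]
\label{lem:minimax}
If $V$ is a nonempty class of finite Littlestone dimension, then
\[
\inf_\mu\sup_{x\in\X}\Pr_{f\sim\mu}[f(x)=1]=\sup_R\inf_{f\in V}R(f),
\]
where $\mu$ and $R$ range over the distributions on $V$ and on $\X$, respectively.
\end{lemma}

\section{Proof of Lemma~\ref{lem:select}}
\label{app:select}

Let $p=O(d\xi^{-2}\log(2/\xi))$ be a positive integer that bounds the size of the set in Lemma~\ref{lem:net} for $\zeta=\xi^2/4$. Put $p_i=2^{d-i}p$ for $-1\le i\le d$. In this appendix, dimension means Littlestone dimension. Given a class $U\subseteq V$ and a decision tree, the \emph{leaf classes} of $U$ are the subclasses that reach the various leaves.
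\begin{itemize}
\item $U$ is \emph{$i$-reducible} if, for some tree of depth less than $p_i$, all its leaf classes have dimension at most $i$.
\item For $i\ge0$, $U$ is \emph{$i$-irreducible} if it has dimension $i$ and, for every tree of depth at most $p_i$, one of its leaf classes has dimension $i$.
\end{itemize}
Subclasses of an $i$-reducible class are $i$-reducible. Every $U\subseteq V$ is $d$-reducible, and only the empty class is $(-1)$-reducible.

In a class of dimension $i\ge0$, at most one of the two labels of a point leaves a subclass of dimension $i$. If the class $Y$ is $i$-irreducible, exactly one does. Denote this label of $x$ by $f_Y(x)$. The next claim is a version of the arguments of \citet{GGKM21a} and \citet{Lyu25}.

\begin{claim}
\label{cla:irred}
Let $0\le i\le d$.
\begin{enumerate}
\item[(a)] If $Y$ is $i$-irreducible, then for any set of at most $p_i$ points, the members of $Y$ that agree with $f_Y$ on this set form a class of dimension $i$.
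\item[(b)] If $U$ is $i$-reducible but not $(i-1)$-reducible, then it has an $i$-irreducible subclass.
\item[(c)] If $U$ is $i$-reducible, then its $i$-irreducible subclasses $Y$ yield at most $p_i^d$ distinct functions $f_Y$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) The tree that queries all the given points has a leaf class of dimension $i$. Dimension is monotone under inclusion, so every label on the path to that leaf agrees with $f_Y$.

(b) Take a tree witnessing that $U$ is $i$-reducible, and suppose that none of its leaf classes is $i$-irreducible. Then each leaf class of dimension $i$ can be split into classes of smaller dimension by a tree of depth at most $p_i$. Attaching these trees gives depth less than $2p_i=p_{i-1}$. So $U$ is $(i-1)$-reducible, a contradiction.

(c) Take a witnessing tree again, and let $U'$ be the leaf class of $U$ at the leaf reached by $f_Y$. Apply (a) to the points on that path together with an arbitrary point $x$. It shows that $\{h\in U':h(x)=f_Y(x)\}$ has dimension $i$. Since $U'$ has dimension at most $i$, only one label of $x$ has this property. Hence the leaf determines $f_Y$. This leaf is reached by a member of $V$. The $\soa$ for $V$ errs at most $d$ times along the path to such a leaf, and the positions of its errors determine the path. The number of such leaves is therefore at most $\sum_{j\le d}\binom{p_i-1}{j}\le p_i^d$.
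\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For $t\in\R$, let $V_t=\{h\in V:s(h)\le\inf s+t\}$. For $-1\le i\le d$, define
\[
b_i=\sup\{t\le1:V_t\text{ is }i\text{-reducible}\}.
\]
For $0\le i\le d$ and $f:\X\to\{0,1\}$, define
\begin{align*}
a_i(f)&=\inf\{t:V_t\text{ has an }i\text{-irreducible subclass }Y\text{ with }f_Y=f\},\\
u(i,f)&=\max\{b_i-a_i(f),0\},
\end{align*}
with $\inf\emptyset=\infty$. We establish three properties of $u$.

First, some value of $u$ is large. Since $b_{-1}=0$ and $b_d=1$, there is $i\ge0$ with $b_i-b_{i-1}\ge1/(d+1)$. At the midpoint $t$ of $[b_{i-1},b_i]$, the class $V_t$ is $i$-reducible but not $(i-1)$-reducible. By Claim~\ref{cla:irred}(b), some $f$ has $u(i,f)\ge1/(2d+2)$.

Second, $u$ has small support. Any finitely many functions with $a_i(f)<b_i$ arise from subclasses of a single $V_t$ with $t<b_i$, and this $V_t$ is $i$-reducible. By Claim~\ref{cla:irred}(c), $u$ is positive on at most $M=(d+1)(2^dp)^d$ pairs.

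Third, $u$ is Lipschitz in the score. Let $\|s-s'\|_\infty=\eta$, and mark the objects defined from $s'$ by primes. Then $V'_{t-2\eta}\subseteq V_t\subseteq V'_{t+2\eta}$ for all $t$. So each $b_i$ and each finite $a_i(f)$ moves by at most $2\eta$, and $\|u-u'\|_\infty\le4\eta$.

Set $\Lambda=(2d+2)\ln(1+\sqrt{2M})$ and $\phi=e^{\Lambda u}-1$. By the first property, $\|\phi\|_2\ge\sqrt{2M}$. Draw a pair $(i,f)$ with probability $\phi(i,f)^2/\|\phi\|_2^2$. If $4\Lambda\eta\le1$, then
\[
|\phi-\phi'|\le e^{\Lambda u}(e^{4\Lambda\eta}-1)\le8\Lambda\eta(\phi+1)
\]
pointwise, and the left side vanishes outside a set of $2M$ pairs. Therefore
\[
\|\phi-\phi'\|_2\le8\Lambda\eta\big(\|\phi\|_2+\sqrt{2M}\big)\le16\Lambda\eta\|\phi\|_2.
\]
The Hellinger distance between the two laws of the pair is thus
\[
\left\|\frac{\phi}{\|\phi\|_2}-\frac{\phi'}{\|\phi'\|_2}\right\|_2\le\frac{2\|\phi-\phi'\|_2}{\|\phi\|_2}\le32\Lambda\eta.
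\]
If $4\Lambda\eta>1$, the bound $32\Lambda\eta$ holds trivially. We take $K=32\Lambda=O(d^2(d+\log(1/\xi)))$.

It remains to turn $f$ into a member of $V$. If $u(i,f)>0$, then $f=f_Y$ for an $i$-irreducible class $Y\subseteq V_1$. Given a distribution $R$, apply Lemma~\ref{lem:net} to $\{g\oplus f:g\in Y\}$, whose VC dimension is at most $d$. By Claim~\ref{cla:irred}(a), some $g\in Y$ agrees with $f$ on the resulting points. Hence
\begin{equation}
\label{eq:near}
\text{for every }R\text{ there is }g\in V_1\text{ with }\dis_R(g,f)\le\xi^2/4.
\end{equation}
The class $\{h\oplus f:h\in V\}$ has the same dimension as $V$. So Lemma~\ref{lem:minimax} and \eqref{eq:near} give a distribution $\mu_f$ over $V$ with $\Pr_{h\sim\mu_f}[h(x)\ne f(x)]\le\xi^2/2$ for all $x$. This condition does not involve $s$, so we fix one such $\mu_f$ in advance for every $f$ that admits one.

Define $\sel_V(s)$ by drawing $(i,f)$ as above and then $h\sim\mu_f$. Property~1 follows by post-processing. By Markov's inequality, $\dis_R(h,f)\le\xi/2$ with probability at least $1-\xi$. Together with \eqref{eq:near}, this gives Property~2.
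\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

We use Property~2 of Lemma~\ref{lem:select} with $R=\hat P_S$. Since $\xi\le w$ and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, two functions within $\dis_S$-distance $\xi$ have values of $\sigma_S$, or of $s_{S,j}$, that differ by at most $1$. In particular,
\begin{equation}
\label{eq:fine}
\Pr_{h\sim\pi_{S,j}}\big[s_{S,j}(h)\le\inf s_{S,j}+2\big]\ge1-\xi.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:graph}}

\begin{proof}
Draw $m$ points from $\hat P_S$ and apply Lemma~\ref{lem:relative} to $\F$ with $\delta=1/2$. By the choice of $m$, there is $Z\in\X^m$ with $\|\sigma_Z-\sigma_S\|_\infty\le1$. Let $Q^\star\in\Q$ be the corresponding vote.

With probability at least $1-T\xi$, every selection made by the algorithm satisfies Property~2 of Lemma~\ref{lem:select}. Assume this event. When a selection is made in $\F_b$, the $b$-th coin showed heads, so $\sup v_b>3$. The selected $f$ then has $v_b(f)\ge\sup v_b-2>1$. If $b=0$, this means $\sigma_S(f)>11$, so $Q^\star(f)=1$. If $b=1$, it means $\sigma_S(f)<9$, so $Q^\star(f)=0$. Thus every example given to the $\soa$ is labeled by $Q^\star$ and is a mistake of the $\soa$.

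There can be at most $T-1$ such examples, so in some round both coins show tails. In that round $v_0<4$ on $\F_0$ and $v_1<4$ on $\F_1$. In other words, $Q(f)=0$ implies $\sigma_S(f)<14$, and $Q(f)=1$ implies $\sigma_S(f)>6$. The returned graph is therefore faithful.

For the second statement, note that the history determines $Q$, $\F_0$ and $\F_1$. After a common history, the scores $v_b$ computed from two $\Delta$-close datasets differ by at most $\Delta$. In Fact~\ref{fact:comp}, each coin therefore contributes at most $4\Delta^2$ and each selection at most $K^2\Delta^2$. The total is at most $T(8+K^2)\Delta^2\le2TK^2\Delta^2$. The graph is a function of the transcript.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper2}}

Let $\nu_{S,\Gamma}$ be the law of $(h_1,\dots,h_k)$ produced by the loop of Algorithm~\ref{alg:main} with a fixed graph $\Gamma$. We first bound how much it depends on the dataset.

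\begin{lemma}
\label{lem:stable}
Let $S,S'$ be $\Delta$-close with $\Delta\le1$. Suppose that $\Gamma$ is faithful for $S$ and that $\inf s_{S,j}<1$ for all $j$. Then
\[
\hel(\nu_{S,\Gamma},\nu_{S',\Gamma})\le\sqrt k\,K\left(\frac{2K\Delta}{L}+6\xi\right).
\]
\end{lemma}
\begin{proof}
Fix $j$ and choose $c\in\HH$ with $s_{S,j}(c)<1$. Any $h$ with $s_{S,j}(h)\le5$ satisfies $\sigma_S(h\oplus c)\le s_{S,j}(h)+s_{S,j}(c)\le6$, and so is adjacent to $c$. By \eqref{eq:fine}, a draw from $\pi_{S,j}$ has $s_{S,j}(h)<3$ with probability at least $1-\xi$. By \eqref{eq:fine} for $S'$, a draw from $\pi_{S',j}$ has $s_{S,j}(h)<3+2\Delta\le5$ with probability at least $1-\xi$. Each of the two distributions thus puts mass at most $\xi$ outside the neighborhood of $c$.

Fix $g\in\HH$ and define
\begin{equation}
\label{eq:psi}
\psi(h)=\min\{\dist_\Gamma(g,h)/L,3\}-\min\{\dist_\Gamma(g,c)/L,3\}.
\end{equation}
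Then $|\psi|\le1/L$ on the neighborhood of $c$, and $|\psi|\le3$ everywhere. Consequently,
\[
|q_{S,j}(g)-q_{S',j}(g)|=\big|\E_{\pi_{S,j}}\psi-\E_{\pi_{S',j}}\psi\big|\le\frac2L\,\tv(\pi_{S,j},\pi_{S',j})+6\xi\le\frac{2K\Delta}{L}+6\xi.
\]
The last step is Property~1 of Lemma~\ref{lem:select}. Applying the same property to the scores $q_{S,j}$ and $q_{S',j}$, and then Fact~\ref{fact:comp} to the $k$ draws, proves the lemma.
\end{proof}

Next we bound the empirical error.

\begin{lemma}
\label{lem:accurate}
Suppose that $S$ is labeled by $c_1,\dots,c_k\in\HH$ and that $\Gamma$ is faithful for $S$. With probability at least $1-k\xi$, a draw from $\nu_{S,\Gamma}$ satisfies $\dis_S(h_j,c_j)\le\alpha/4$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:fine}, $\pi_{S,j}$ puts mass at least $1-\xi$ on neighbors of $c_j$. Using \eqref{eq:psi} with $c=c_j$, we obtain for every $g\in\HH$
\[
\big|q_{S,j}(g)-\min\{\dist_\Gamma(g,c_j)/L,3\}\big|\le1/L+3\xi\le1/2.
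\]
In particular, $\inf q_{S,j}\le q_{S,j}(c_j)\le1/2$. With probability at least $1-\xi$, the hypothesis $h_j$ is within $\dis_S$-distance $\xi$ of some $g$ with $q_{S,j}(g)\le3/2$. Such a $g$ has $\dist_\Gamma(g,c_j)\le2L$. The endpoints of each edge of $\Gamma$ are within $\dis_S$-distance $196w$. Hence $\dis_S(h_j,c_j)\le392Lw+\xi\le400Lw=\alpha/4$. A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper2}]
The number $T$ does not depend on $\xi$, and $K$ is logarithmic in $1/\xi$. We can therefore choose $\xi\le w$, inverse polynomial in the parameters, such that
\[
(T+6\sqrt kK)\xi\le\rho/8\qquad\text{and}\qquad(T+k)\xi\le\beta/2.
\]
Then $K=\tilde O(d^3)$. Set
\[
\Delta=\frac{\rho/8}{2+\sqrt{2T}K+2\sqrt kK^2/L},\qquad\delta=\min\{\rho/4,\beta/2\}.
\]

Consider the family of functions on $\X\times\{0,1\}^k$ that consists of $(x,y)\mapsto f(x)$ for $f\in\F$, and of $(x,y)\mapsto\I[h(x)\ne y_j]$ for $h\in\HH$ and $j\in[k]$. It induces at most $2k(2n+1)^{2d}$ patterns on $2n$ points. Call a sample \emph{good} if, for every function in the family, the square roots of its empirical and true means differ by at most $\Delta\sqrt w/2$. By Lemma~\ref{lem:relative}, a sample from any distribution is good with probability at least $1-\delta$, for some
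\[
n=\tilde O\left(\frac{d}{w\Delta^2}\right)=\tilde O\left(\frac{d}{w\rho^2}\left(TK^2+\frac{kK^4}{L^2}\right)\right).
\]
Substituting $1/w=1600L/\alpha$ and $T=\tilde O(dd^\star/w)$ gives the claimed sample complexity.

For replicability, let $S$ and $S'$ be good samples from the same distribution. They are $\Delta$-close. We couple the two executions of Algorithm~\ref{alg:main} step by step. The initial coins differ with probability at most $2\Delta$. If both show heads, the outputs agree. If both show tails, then $\inf s_{S,j}<1$ for all $j$. By Lemma~\ref{lem:graph}, the two graphs can be coupled to be equal and faithful for $S$, except with probability $\sqrt{2T}K\Delta+T\xi$. Lemma~\ref{lem:stable} then applies. Altogether,
\[
\tv(\nu_S,\nu_{S'})\le2\Delta+\sqrt{2T}K\Delta+T\xi+\sqrt kK\left(\frac{2K\Delta}L+6\xi\right)\le\frac\rho4.
\]
By Lemma~\ref{lem:cs}, two runs of the learner disagree with probability at most $2\delta+\rho/2\le\rho$.

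For accuracy, let the sample be labeled by $c_1,\dots,c_k\in\HH$. The initial coin then shows tails. By Lemmas~\ref{lem:graph} and~\ref{lem:accurate}, except with probability $\delta+(T+k)\xi\le\beta$, the sample is good and $\dis_S(h_j,c_j)\le\alpha/4$ for all $j$. In that case $\sqrt{\dis_P(h_j,c_j)}\le\sqrt\alpha/2+\sqrt w/2\le\sqrt\alpha$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:known}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k\ge d^\star/\alpha$, apply Theorem~\ref{thm:upper2} with $L=4(k\alpha/d^\star)^{1/3}\ge4$. Both $d^\star L^2/\alpha$ and $k/L$ are then $O((k^2d^\star/\alpha)^{1/3})$.

If $k<d^\star/\alpha$, the minimum in the theorem equals $k$, and one scale is enough. Take $w=\alpha/16$ and $\xi=\min\{w,\beta/(2k)\}$, and apply correlated sampling to $\pi_{S,1}\times\dots\times\pi_{S,k}$. Define good samples as above with $\Delta=\rho/(4\sqrt kK)$. Then $\tilde O(d^7k/(\alpha\rho^2))$ examples form a good sample with probability $1-\delta$. For two good samples, the product distributions are within Hellinger distance $\sqrt kK\Delta=\rho/4$. On realizable data, \eqref{eq:fine} shows that all empirical errors are at most $4w=\alpha/4$ with probability at least $1-\beta/2$. Replicability and accuracy follow as in the previous proof.
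\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Let $\Gamma$ join $h$ and $h'$ whenever $\dis_P(h,h')\le49w$, and output $\mathsf{CS}(\nu_{S,\Gamma};r)$. Take $L=16\sqrt kK^2/\rho$ and $w=\alpha/(1600L)$. Since $K$ is logarithmic in $1/\xi$, an inverse polynomial $\xi$ satisfies $\xi\le w$, $6\sqrt kK\xi\le\rho/8$ and $k\xi\le\beta/2$. Define good samples with $\Delta=1$, which takes $n=\tilde O(d/w)=\tilde O(d^7\sqrt k/(\alpha\rho))$. The graph $\Gamma$ is faithful for every good sample. Lemma~\ref{lem:stable} bounds the distance between the output laws on two good realizable samples by $\rho/4$, and Lemma~\ref{lem:accurate} bounds the empirical error. We conclude as before.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:many}}

\begin{proof}
Number the blocks of each level from $0$, and let $s_{\ell,i}$ be the slope of the level-$\ell$ window formed by blocks $i$ and $i+1$. Let $b_\ell$ be the number of steep windows of level $\ell$, and let $R_\ell$ be the sum of their slopes. Slopes are at most $1$ and $\tau_0>1$, so $R_0=0$.

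At level $J$, the sum of all slopes telescopes to the mean of the last block minus the mean of the first. By assumption and \eqref{eq:J}, this is at least $1-2^J/N-1/4\ge1/4$. The windows that are not steep contribute at most $(N/2^J)\tau_J=N\sqrt\lambda\,2^{-3J/2}\le1/8$, again by \eqref{eq:J}. Hence $R_J\ge1/8$.

The mean of a block is the average of the means of its two halves. It follows that
\[
s_{\ell,i}=\tfrac12s_{\ell-1,2i}+s_{\ell-1,2i+1}+\tfrac12s_{\ell-1,2i+2}.
\]
Sum this identity over the steep windows of level $\ell$. On the right, every window of level $\ell-1$ receives a coefficient in $[0,1]$, and the coefficients add up to $2b_\ell$. The steep ones contribute at most $R_{\ell-1}$, and each of the others has slope below $\tau_{\ell-1}$. Therefore
\[
R_\ell\le R_{\ell-1}+2b_\ell\tau_{\ell-1}\le R_{\ell-1}+3b_\ell\tau_\ell.
\]
Summing over $\ell$ gives $\sum_{\ell=1}^Jb_\ell\tau_\ell\ge1/24$. Since $\sum_\ell\kappa_\ell\le1$, some level has $b_\ell\tau_\ell\ge\kappa_\ell/24$, that is, $b_\ell\ge M_\ell$.
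\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

Fix $\ell\in[J]$. In this subsection, sums over $B$ range over the level-$\ell$ windows of all segments. There are at most $GN/2^\ell$ of them. We write $\partial_B$ for the derivative with respect to $t_B$. We begin by bounding how fast the law of the sample moves with these parameters.

\begin{claim}
\label{cla:gradient}
For every $E\subseteq\X^n$, the function $q(t)=P_t^n(E)$ is smooth, and
\[
\sum_B(\partial_Bq)^2\le\frac{16\,n\,2^\ell}{NW}.
\]
\end{claim}
\begin{proof}
Let $v_i$ be the vector of square roots of the weights in coordinate $i$. Its entries are $\sqrt W$, the numbers $g_t(x)/\sqrt N$, and zeros. It is polynomial in $t$ and has norm at least $\sqrt W$. So $u_i=v_i/\|v_i\|_2=\sqrt{P_{t,i}}$ is smooth.

Let $(c_B)$ be a unit vector indexed by the level-$\ell$ windows, and let a dot denote the derivative in this direction. All parameters lie in $[0,1]$, so $|\dot g_t(x)|\le\sum_{B\ni x}|c_B|$. This sum has at most two terms, and each window has $2^{\ell+1}$ positions. Hence
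\[
\sum_i\|\dot v_i\|_2^2\le\frac1N\sum_x2\sum_{B\ni x}c_B^2=\frac{4\cdot2^\ell}N.
\]
The vector $\dot u_i$ is the component of $\dot v_i/\|v_i\|_2$ orthogonal to $u_i$, so $\|\dot u_i\|_2\le\|\dot v_i\|_2/\sqrt W$. Let $U=(u_1\otimes\dots\otimes u_D)^{\otimes n}=\sqrt{P_t^n}$. Since $\dot u_i\perp u_i$, the terms that the product rule gives for $\dot U$ are pairwise orthogonal. Thus
\[
\|\dot U\|_2^2=n\sum_i\|\dot u_i\|_2^2\le\frac{4\,n\,2^\ell}{NW}.
\]
Finally, $q$ is the sum of the squared entries of $U$ over $E$, so $|\dot q|\le2\|\dot U\|_2$. Taking the supremum over directions proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Once the arrangement and the seed are fixed, the learner's output is a function of the $n$ unlabeled points. Let $q_y(t)$ be the probability under $P_t^n$ that it equals $y$. There are finitely many possible outputs, and Claim~\ref{cla:gradient} applies to each $q_y$.

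Choose a continuously differentiable $\chi:[0,1]\to[0,1]$ with $\chi=0$ on $[0,1/2]$, $\chi=1$ on $[3/4,1]$ and $0\le\chi'\le8$. For an output $y$ and a window $B$, let $b$ be the number of steep level-$\ell$ windows in the segment of $B$. Set $f_B(y)=1/b$ if $B$ is steep and $b\ge M_\ell$, and set $f_B(y)=0$ otherwise. Then $\sum_Bf_B(y)$ is the number of segments crowded at level $\ell$, and
\begin{equation}
\label{eq:norm}
\sum_Bf_B(y)^2\le G/M_\ell.
\end{equation}
The value $f_B(y)$ depends on the arrangement and on the parameters in the other coordinates, but not on $t_B$. Define
\[
F_B=\sum_y\chi(q_y)f_B(y).
\]
At most one $y$ has $q_y>1/2$, so this sum has at most one nonzero term. Also $C_\ell\le\sum_BF_B$.

For any continuously differentiable $\varphi$ on $[0,1]$, the law of $t_B$ gives
\[
\E[\varphi(t_B)]-\varphi(0)=\int_0^1\varphi'(u)\Pr[t_B>u]\,du=\E[\omega(t_B)\varphi'(t_B)],\qquad\omega(u)=\frac{\Pr[t_B>u]}{p_\ell}.
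\]
The second equality holds because $t_B$ has density $p_\ell$ on $[0,1)$ and $\omega(1)=0$. Apply this identity to $F_B$ as a function of $t_B$, with everything else fixed. Taking expectations and summing over $B$ yields
\begin{equation}
\label{eq:parts}
\E[C_\ell]\le\sum_B\E\big[F_B|_{t_B=0}\big]+\E\Big[\sum_y\chi'(q_y)\sum_B\omega(t_B)f_B(y)\,\partial_Bq_y\Big].
\end{equation}

Consider the first term. Set $t_B=0$ and fix the other parameters, the seed, and the arrangement up to a permutation of the tasks matched with positions in $B$. All positions in $B$ now have probability zero, so the targets of these tasks agree on the support of $P_t$. The probabilities $q_y$ therefore do not depend on the permutation. For each fixed $y$, neither do the reported positions $a_j$. So the profile on the right block of $B$ is a uniformly random half of a fixed population, and the slope of $B$ is twice the excess of its mean over the population mean. By Lemma~\ref{lem:hoeffding}, $B$ is steep with probability at most $\exp(-2^\ell\tau_\ell^2/2)=N^{-2}$. Since $f_B(y)$ is at most the indicator that $B$ is steep, and $\sum_y\chi(q_y)\le1$, the first term of \eqref{eq:parts} is at most $(GN/2^\ell)N^{-2}=G/(2^\ell N)$.

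Now consider the second term. The expression inside the expectation vanishes unless some $y$, necessarily unique, has $q_y\in(1/2,3/4)$. For such a seed, two runs on independent samples disagree with probability at least $2q_y(1-q_y)\ge3/8$. By replicability, for each $t$ and each arrangement, these seeds have probability at most $3\rho$. For these seeds we bound the inner sum using the Cauchy--Schwarz inequality, $0\le\omega\le1/p_\ell$, \eqref{eq:norm} and Claim~\ref{cla:gradient}. The second term of \eqref{eq:parts} is thus at most
\[
3\rho\cdot8\cdot\frac{64}{\kappa_\ell}\cdot\sqrt{\frac G{M_\ell}}\cdot\sqrt{\frac{16\,n\,2^\ell}{NW}}.
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Call a segment \emph{intact} if $g_t(x)=1$ for all but at most $N/16$ of its positions. A given position has $g_t(x)<1$ with probability at most $2\sum_\ell p_\ell\le1/32$. By Markov's inequality, each segment is intact with probability at least $1/2$.

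Fix $t$ and the arrangement. If a seed has no canonical output, then two runs with that seed agree with probability $\sum_yq_y^2\le\max_yq_y<3/4$. Such seeds have probability at most $4\rho$. Seeds whose canonical output has error above $\alpha$ on some task have probability at most $4\beta/3$. So with probability at least $1-4\rho-4\beta/3\ge2/5$, there is a canonical output and it is accurate on all tasks.

Consider such an output, and a task $j$ matched with position $\theta$ of an intact segment in coordinate $i$. Under the distribution that defines $a_j$, the target of task $j$ has mean $\theta/N$. Each position with $g_t(x)=1$ has probability at least $1/(2WN)$ under $P_{t,i}$, compared with $1/N$ under the uniform distribution on the segment. The remaining positions have uniform mass at most $1/16$. Hence
\[
|a_j-\theta/N|\le2W\alpha+1/16=1/8.
\]
By Lemma~\ref{lem:many}, every intact segment is crowded at some level. We conclude that
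\[
\sum_{\ell=1}^J\E[C_\ell]\ge\frac25\cdot\frac G2=\frac G5.
\]

We now sum the bound of Lemma~\ref{lem:few} over $\ell$. Its first terms add up to at most $G/N\le G/10$. For the second terms, note that $2^\ell/M_\ell=24\sqrt{\lambda2^\ell}/\kappa_\ell$. Therefore
\[
\frac G{10}\le O\left(\rho\sqrt{\frac{nG}{NW}}\right)\sum_{\ell=1}^J\kappa_\ell^{-3/2}(\lambda2^\ell)^{1/4}.
\]
The $\ell$-th summand equals $15^{3/2}(\lambda2^J)^{1/4}\,2^{-(J-\ell)/10}$, so the sum is $O((\lambda2^J)^{1/4})$. Rearranging and using \eqref{eq:J},
\[
n=\Omega\left(\frac{GNW}{\rho^2\sqrt{\lambda2^J}}\right)=\Omega\left(\frac{GW}{\rho^2}\left(\frac N\lambda\right)^{2/3}\right).
\]
Finally, $N\ge k/(2G)$, $\lambda\le4\ln k$, $W=1/(32\alpha)$ and $G=\Omega(\min\{k,D/\alpha\})$. This gives
\[
n=\Omega\left(\frac{k^{2/3}\min\{k,D/\alpha\}^{1/3}}{\alpha\rho^2\log^{2/3}k}\right),
\]
which is the claimed bound.
\end{proof}

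\end{document}
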